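# A Spectral Bound on the Number of Newton Steps for the Smooth Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Mangasarian proved that a Newton–Armijo iteration for the smooth support vector machine (SSVM) converges from every starting point, eventually at a quadratic rate. They did not estimate the work done before that rate sets in. We keep the unit Newton step, replace backtracking by a different fallback, and bound this work. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the scaled data matrix, $\kappa=3+\sigma_1^2$ and $s_k=(1+\sigma_{k+1}^2)^{1/2}$. Each iteration halves the gradient norm in $O(N\log^{10}\kappa)$ Newton steps, where
$$N=\min_{k\ge1}\big(s_k+\sqrt{k\,s_k}\big).$$
With $m$ data points, the quadratic phase begins within $O(m\log(m\kappa))$ iterations. Neither bound depends on the smoothing parameter or the starting point. Both hold for any kernel and for the unsmoothed problem, which is solved exactly. We assume exact arithmetic, one initial singular value decomposition, and exact evaluation of two scalar Gaussian averages.

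## 1 Introduction

The SSVM of Lee and Mangasarian [16] replaces the plus function in the squared hinge loss by a smooth approximation with parameter $\alpha$. Their convergence theorem [16, Theorem 3.2] says that the Newton–Armijo iterates approach the solution and that, from some index $\bar i$ on, the steps have unit length and convergence is quadratic. Finite termination for the unsmoothed problem was obtained in [13, 21]. Our aim is to bound the work that precedes the fast phase, uniformly in $\alpha$.

Several general bounds are available. The standard analysis of damped Newton methods is quadratic in the condition number $\kappa$ [4], and accelerated gradient methods need about $\sqrt\kappa$ steps per digit [23]. Bounds based on generalized self-concordance [3, 5, 8, 22] grow as a power of $\alpha$. Interior point methods need about $\sqrt m$ steps per digit [18, 24]. Lee and Sidford [17] reduced this to the square root of the rank for linear programs; the extension to general losses is posed as a problem in [20]. Closest to our approach, Liu et al. [19] split off the leading singular directions and place an interior point method inside an accelerated method. Nesting of this kind multiplies the two iteration counts, so even a $\sqrt k$-step inner solver gives $s_k\sqrt k$. The cost of accurate inner solves is also addressed in [9], with cutting planes.

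We reduce the product to $s_k+\sqrt{ks_k}$. In the $k$ leading directions we smooth by a Gaussian whose covariance is optimized. This is the Gaussian variational objective [6, 25], used as an optimization device in [14]. Our correction step is a square-root natural gradient step [15], and affine invariant local rates for related methods appear in [1]. The main new point is how this inner problem is tracked. The cost of following it along a step of the outer method is governed by the square root of the curvature actually met on that step, and these curvatures have a small sum along an accelerated trajectory. Our bound on $\bar i$ comes from skipping empty scales, an idea familiar from Vavasis and Ye [26].

Section 2 introduces the smoothing and its local properties. Section 3 gives the algorithm and the main result, Theorem 3.6. Section 4 treats nonlinear kernels, and Section 5 compares the bounds. The Appendix proves the property of the accelerated method that we need.

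As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_H^2=x^\top Hx$. For a vector–matrix pair, $\|(v,S)\|^2=\|v\|^2+\|S\|_F^2$. The $i$th row of $B$ is $B_i$, and $e$ is a vector of ones. The scalar $Z$ and the vector $\xi$ are standard normal. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants unless stated otherwise.

## 2 The SSVM with Adaptive Gaussian Smoothing

Let $A\in\mathbb R^{m\times n}$ hold the data, let the diagonal matrix $D$ hold the labels $\pm1$, and let $\nu>0$. Put $p(t,\alpha)=\alpha^{-1}\log(1+\exp(\alpha t))$ and $p(t,\infty)=t_+$. For $\alpha\in(0,\infty]$ the problem is to minimize
$$F(x)=\frac\nu2\|p(e-D(Aw-e\gamma),\alpha)\|^2+\frac12\|x\|^2,\qquad x=(w,\gamma)\in\mathbb R^d,\quad d=n+1 .$$
With $B=\sqrt{2\nu}\,D[A,\,-e]$ and $\bar\alpha=\alpha/\sqrt{2\nu}$, this reads
$$F(x)=\frac12\|x\|^2+\sum_{i=1}^m\phi(B_ix),\qquad \phi(t)=\chi(\sqrt{2\nu}-t),\qquad \chi(\ell)=\tfrac14p(\ell,\bar\alpha)^2. \tag{1}$$

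For finite $\alpha$, let $P=\log(1+\exp(\bar\alpha\ell))$ and $\varsigma=1/(1+\exp(-\bar\alpha\ell))$. Then
$$\chi''=\tfrac12\big(\varsigma^2+P\varsigma(1-\varsigma)\big),\qquad \chi'''=\tfrac{\bar\alpha}2\varsigma(1-\varsigma)\big(3\varsigma+P(1-2\varsigma)\big).$$
Since $P(1-\varsigma)\le\varsigma$, we get
$$0\le\phi''\le1,\qquad |\phi'''|\le\bar\alpha. \tag{2}$$
For $\alpha=\infty$, $\chi''$ is a step function, and we set $\chi''(0)=1/4$.

Let $\sigma_j$ be the singular values of $B$, padded with zeros, and define
$$\kappa=3+\sigma_1^2,\quad L=\log\kappa,\quad s_k=(1+\sigma_{k+1}^2)^{1/2},\quad N=\min_{1\le k\le d}\big(s_k+\sqrt{ks_k}\big). \tag{3}$$
Then $I\preceq\nabla^2F\preceq\kappa I$, and $F$ has a unique minimizer $\bar x$. Fix a minimizing $k$ in (3) and write $s=s_k$. From $\sqrt k\le N\le2s_1$ we have $k\le4\kappa$. In a basis of right singular vectors, write $x=(u,y)$ with $u\in\mathbb R^k$, and $B=[U,V]$ with $\|V\|=\sigma_{k+1}$.

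In this section $y$ is fixed. For $\mu>0$, $\lambda\ge0$ and a point $u^0$, let
$$f(u)=\mu^{-1}\Big(F(u,y)+\frac\lambda2\|u-u^0\|^2\Big),\qquad \beta=\frac{1+\lambda}\mu .$$
The algorithm uses $\lambda>0$ only for initialization. A *state* is a pair $z=(u,E)$ with $E$ an invertible $k\times k$ matrix. Define
$$\Psi(z)=\mathbb Ef(u+E\xi)-\log|\det E|-\tfrac k2(1+\log\beta). \tag{4}$$
Data point $i$ thereby receives its own smoothing width $\rho_i=\|U_iE\|$. The derivatives we need involve only the scalar functions
$$\psi(r,\rho)=\mathbb E\phi'(r+\rho Z),\qquad \omega(r,\rho)=\mathbb E\phi''(r+\rho Z).$$
In particular, with $W$ the diagonal matrix of entries $W_i=\omega(B_ix,\rho_i)$,
$$H(z):=\mathbb E\nabla^2f(u+E\xi)=\beta I+\mu^{-1}U^\top WU,\qquad \mu^{-1}U^\top U\preceq(\kappa-1)\beta I. \tag{5}$$
Rows with $U_i=0$ do not enter $H$, and we omit them from estimates that involve $\rho_i$.

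By a *Newton step* we mean the formation of one matrix $cI+B^\top WB$, or of a block of it, together with a bounded number of matrix products and linear solves and $O(m)$ evaluations of $\psi$ and $\omega$. It takes $O(md^2+d^3)$ operations, as does the dense computation of one Newton direction in [16].

**Lemma 2.1** The function $\Psi$ attains its minimum, $f(u)\le\Psi(u,E)$ for every state, and $\min\Psi\le\min f+kL/2$.

**Proof** Since $\beta I\preceq\nabla^2f\preceq\kappa\beta I$,
$$f(u)+\tfrac\beta2\|E\|_F^2\le\mathbb Ef(u+E\xi)\le f(u)+\tfrac{\kappa\beta}2\|E\|_F^2 .$$
The left inequality shows that $\Psi$ has compact level sets. It also gives $f\le\Psi$, because $\frac\beta2t^2-\log t\ge\frac12(1+\log\beta)$ for each singular value $t$ of $E$. For the last claim, take $E=(\kappa\beta)^{-1/2}I$ in the right inequality. $\Box$

For $\zeta=(v,S)$ with $S$ symmetric and $I+S\succ0$, put
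$$z\oplus\zeta=(u+Ev,\;E(I+S)),\qquad h_z(\zeta)=\Psi(z\oplus\zeta).$$
The function $h_z$ is convex. Both $\Psi$ and $H$ depend on $E$ only through $EE^\top$. Every state equals some $z\oplus\zeta$ up to an orthogonal factor on the right of $E$, so $\min h_z=\min\Psi$. Gaussian integration by parts gives
$$G(z):=\nabla h_z(0)=\big(E^\top\mathbb E\nabla f(u+E\xi),\;E^\top H(z)E-I\big).$$

Let $\Lambda=C_0L$, where $C_0\ge100$ is a sufficiently large absolute constant. The constants written $C$ do not depend on $C_0$.

**Lemma 2.2**

(i) If $\rho>0$ and $|\tilde r-r|,\ |\tilde\rho-\rho|\le\rho/\Lambda$, then
$$\tfrac12\big(\omega(r,\rho)-\kappa^{-1}\big)\le\omega(\tilde r,\tilde\rho)\le2\omega(r,\rho)+\kappa^{-1}.$$

(ii) If $\|\zeta\|\le1/\Lambda$, then $\frac12H(z)\preceq H(z\oplus\zeta)\preceq2H(z)$.

(iii) If also $\frac14I\preceq E^\top H(z)E\preceq4I$, then the eigenvalues of $\nabla^2h_z(\zeta)$ lie in $[1/\Lambda,\Lambda]$.

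**Proof** (i) Choose $T=C\sqrt L$ so that $\mathbb E[(1+Z^2)1_{|Z|>T/2}]\le1/\kappa$. The laws $\mathcal N(r,\rho^2)$ and $\mathcal N(\tilde r,\tilde\rho^2)$ each put mass at most $1/\kappa$ outside $[r-T\rho,r+T\rho]$. On this interval the logarithm of their density ratio is at most $CT^2/\Lambda\le\log2$ in absolute value. Now use $0\le\phi''\le1$.

(ii) The move changes $B_ix$ and $\rho_i$ by at most $\rho_i/\Lambda$. Apply (i) to each $W_i$, and absorb the terms $1/\kappa$ into $\beta I$ by (5).

(iii) Let $\tilde W$ and $\tilde H$ belong to $z\oplus\zeta$, and let $X_i$ be the Gaussian argument of the $i$th loss there. In the direction $(\dot v,\dot S)$, the determinant term has second derivative between $\frac12\|\dot S\|_F^2$ and $2\|\dot S\|_F^2$. The expectation term contributes the positive semidefinite form
$$Q(\dot v,\dot S)=\beta\|E\dot v\|^2+\beta\|E\dot S\|_F^2+\mu^{-1}\sum_i\mathbb E\big[\phi''(X_i)\,(U_iE(\dot v+\dot S\xi))^2\big].$$
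By (ii), $Q(\dot v,0)=\dot v^\top E^\top\tilde HE\dot v$ lies between $\frac18\|\dot v\|^2$ and $8\|\dot v\|^2$.

Write $U_iE\dot S\xi=\|U_iE\dot S\|Z_i$ with $Z_i$ standard normal. Splitting at $|Z_i|=T$ gives $\mathbb E[\phi''(X_i)Z_i^2]\le T^2\tilde W_i+1/\kappa$. Hence, by (5),
$$Q(0,\dot S)\le(T^2+2)\operatorname{tr}(\dot SE^\top\tilde HE\dot S)\le CL\|\dot S\|_F^2 .$$
The upper bound now follows from $Q(\dot v,\dot S)\le2Q(\dot v,0)+2Q(0,\dot S)$. The lower bound follows from $Q(\dot v,0)\le2Q(\dot v,\dot S)+2Q(0,\dot S)$ and the determinant term. $\Box$

Write $\delta(z)=\Psi(z)-\min\Psi$, and set
$$\varepsilon_1=\Lambda^{-3}/8,\qquad \varepsilon_0=\Lambda^{-6}/\kappa .$$
Call $z$ *near* if $\|G(z)\|\le\varepsilon_1$, and *centered* if $\|G(z)\|\le\varepsilon_0$. A *correction* replaces $z$ by $z\oplus(-G(z)/\Lambda)$. Either test, or one correction, costs one Newton step.

**Lemma 2.3**

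(i) If $\|G(z)\|\le\Lambda^{-2}/4$, then $\delta(z)\le\Lambda\|G(z)\|^2/2$.

(ii) If $\delta(z)\le\Lambda^{-3}/4$, a correction lowers $\Psi$ by at least $\|G(z)\|^2/(2\Lambda)$. In particular, $\|G(z)\|^2\le2\Lambda\delta(z)$.

(iii) A near state becomes centered after $O(L^3)$ corrections.

**Proof** (i) Lemma 2.2(iii) applies at $z$. On the ball $\|\zeta\|\le1/\Lambda$ it gives
$$h_z(\zeta)-h_z(0)\ge-\|G\|\|\zeta\|+\|\zeta\|^2/(2\Lambda).$$
The right side is positive on the boundary. By convexity the minimum of $h_z$ lies in the ball, and minimizing the right side proves the claim.

(ii) At a minimizer $z^*$ we have $G(z^*)=0$, so Lemma 2.2(iii) applies there. By convexity, $\delta(z^*\oplus\zeta)\ge\Lambda^{-3}/2$ whenever $\|\zeta\|\ge1/\Lambda$. Thus, up to an orthogonal factor, $z=z^*\oplus\zeta$ with $\|\zeta\|<1/\Lambda$. Lemma 2.2(ii) then gives $\frac14I\preceq E^\top H(z)E\preceq4I$, so Lemma 2.2(iii) applies at $z$ too.

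If $\|G\|>1$, the step $-G/(\Lambda\|G\|)$ would lower $\Psi$ by more than $1/(2\Lambda)>\delta(z)$, which is impossible. Hence $-G/\Lambda$ lies in the ball, and the upper Hessian bound gives the stated decrease.

(iii) By (i), initially $\delta\le\Lambda^{-5}/128$. As long as this holds, (ii) gives $\|G\|\le\Lambda^{-2}/8$. By (i) and (ii), each correction then multiplies $\delta$ by at most $1-\Lambda^{-2}$. So $O(\Lambda^2\log(1/\varepsilon_0))$ corrections suffice. $\Box$

The next lemma is short-step path following in the manner of [24].

**Lemma 2.4**

(i) Given $x=(u^0,y)\ne\bar x$, a centered state for $\mu=\|\nabla F(x)\|^2$ and $\lambda=0$ can be found in $O(\sqrt kL^8)$ Newton steps.

(ii) For $\lambda=0$, a centered state for $\mu$ can be turned into one for $\mu/2$ in $O(\sqrt kL^6)$ Newton steps.

**Proof** (i) Start with $1+\lambda=\varepsilon_0^{-2}$ and $z=(u^0,\beta^{-1/2}I)$. As $\nabla F$ is $\kappa$-Lipschitz and $k\le4\kappa$,
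$$\|G(z)\|\le(1+\lambda)^{-1/2}+2\kappa\sqrt k/(1+\lambda)\le\varepsilon_1 .$$
Center this state by Lemma 2.3(iii).

Now let $z$ be centered for some $\lambda\ge0$. Then $\beta E^\top E\preceq2I$, and $f(u)-\min f\le kL/2+1$ by Lemmas 2.1 and 2.3(i). Also $f(u^0)-\min f\le(F(x)-F(\bar x))/\mu\le1/2$. Strong convexity gives $\sqrt\beta\|u-u^0\|\le3\sqrt{kL}$.

Multiplying $1+\lambda$ by $1-\eta$ changes $G$ by $-\eta\beta(E^\top(u-u^0),E^\top E)$, whose norm is at most $7\eta\sqrt{kL}$. For $\eta\le\varepsilon_1/(14\sqrt{kL})$ the state stays near and can be centered again. We reach $\lambda=0$ after $O(\sqrt kL^{9/2})$ such changes.

(ii) Dividing $\mu$ by $1+\eta$ changes $G$ by $\eta(G+(0,I))$. The state stays near for $\eta\le\varepsilon_1/(2\sqrt k)$, so $O(\sqrt kL^3)$ changes suffice, each followed by centering. $\Box$

## 3 An Accelerated Newton Algorithm for the SSVM

We now take $\lambda=0$ and let $y$ vary. Define
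$$\Gamma(y)=\mu\min_z\Psi(z;y),\qquad g(z;y)=\mathbb E\nabla_yF(u+E\xi,y),\qquad F^\circ(y)=\min_uF(u,y).$$
By Lemma 2.1,
$$F^\circ\le\Gamma\le F^\circ+\mu kL/2. \tag{6}$$

**Lemma 3.1** The function $\Gamma$ is $1$-strongly convex and has an $s^2$-Lipschitz gradient. If $z$ is centered for $y$, then $\|g(z;y)-\nabla\Gamma(y)\|^2\le\mu\Lambda^{-11}$.

**Proof** In the minimization we may take $E$ symmetric positive definite. Then $\mu\Psi-\frac12\|y\|^2$ is jointly convex, which gives strong convexity of $\Gamma$. Since $\nabla^2_{yy}F\preceq s^2I$, every $z$ and $q$ satisfy
$$\Gamma(y+q)\le\Gamma(y)+\mu\delta(z)+g(z;y)^\top q+\tfrac{s^2}2\|q\|^2 .$$
Taking $z$ optimal gives differentiability and the Lipschitz bound. For general $z$, bound the left side below by its tangent and optimize over $q$. This gives $\|g-\nabla\Gamma\|^2\le2s^2\mu\delta(z)$. For centered $z$ the right side is at most $\kappa\mu\Lambda\varepsilon_0^2$. $\Box$

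We measure the curvature met on a segment by
$$\mathcal D(y,y+q)=\big(\nabla\Gamma(y+q)-\nabla\Gamma(y)\big)^\top q .$$
From a centered state $z=(u,E)$ for $y$, with weights $W$, we *predict* the state
$$\hat z=(\hat u,E),\qquad \hat u=u-(I+U^\top WU)^{-1}U^\top WVq \tag{7}$$
for $y+q$. The next lemma shows that small curvature alone makes this prediction accurate. The displacement may carry individual data points across many smoothing widths.

**Lemma 3.2** If $z$ is centered for $y$ and $\mathcal D(y,y+q)\le\mu\Lambda^{-10}$, then $\hat z$ is near for $y+q$.

**Proof** Divide $x$, $q$ and $E$ by $\sqrt\mu$ and replace $\phi$ by $\phi(\sqrt\mu\,\cdot)/\mu$. This preserves $G$, (7) and $0\le\phi''\le1$, so we may assume $\mu=1$. Write $H=H(z)$. As $z$ is centered,
$$H^{-1}\preceq2EE^\top,\qquad E^\top E\succeq I/(2\kappa). \tag{8}$$

Let $z^*=z\oplus(v,S)$ minimize $\Psi(\cdot\,;y+q)$, and put $u^*=u+Ev$. Let $R$ be the convex function
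$$(\tilde v,\tilde S,\tilde q)\mapsto\mathbb EF\big(u+E\tilde v+E(I+\tilde S)\xi,\;y+\tilde q\big)$$
minus its first-order Taylor polynomial at $0$. Set
$$b=R(v,S,q)+\operatorname{tr}S-\log\det(I+S).$$

*Step 1: $b$ is small.* Strong convexity of $F$ gives
$$\|Ev\|^2+\|ES\|_F^2+\|q\|^2\le2b. \tag{9}$$
By the definitions, $b=\Gamma(y+q)-\Psi(z;y)-g(z;y)^\top q-\langle G(z),(v,S)\rangle$. We have $\Psi(z;y)\ge\Gamma(y)$ and $\Gamma(y+q)-\Gamma(y)\le\nabla\Gamma(y)^\top q+\mathcal D(y,y+q)$. With Lemma 3.1, (8) and (9), this yields
$$b\le\Lambda^{-10}+C\Lambda^{-11/2}\sqrt b,\qquad\text{so}\qquad b\le C\Lambda^{-10}.$$
Since $t-\log(1+t)\ge\frac14\min\{t^2,\frac14\}$ for $t>-1$, it follows that $\|S\|_F^2\le4b$. Lemma 2.2(iii) gives $R(0,-S,0)\le\frac\Lambda2\|S\|_F^2$. By convexity,
$$R(v/2,0,q/2)\le\tfrac12R(v,S,q)+\tfrac12R(0,-S,0)\le2\Lambda b. \tag{10}$$

*Step 2: the motion of the data points.* Let $t=UEv+Vq$. By (9), $\|t\|^2\le2\kappa b$. The $i$th loss contributes to the left side of (10) the amount
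$$R_i=\int_0^{|t_i|/2}\big(|t_i|/2-\tau\big)\,\omega(B_ix+\tau\operatorname{sign}t_i,\;\rho_i)\,d\tau .$$
In this integral $\omega\ge0$, and by Lemma 2.2(i), $\omega+1/(2\kappa)\ge W_i/2$ for $\tau\le\rho_i/\Lambda$. Therefore
$$16R_i+t_i^2/\kappa\ge W_i\min\{t_i^2,\ |t_i|\rho_i/\Lambda\}.$$
Summing over $i$ gives
$$\sum_iW_i\min\{t_i^2,\ |t_i|\rho_i/\Lambda\}\le34\Lambda b. \tag{11}$$

*Step 3: the prediction error.* By (7), $H(u^*-\hat u)=Ev+U^\top Wt$. Let $\mathcal I=\{i:|t_i|\le\rho_i/\Lambda\}$. On $\mathcal I$ we use $\|H^{-1/2}U^\top W^{1/2}\|\le1$. Off $\mathcal I$ we use $\|H^{-1/2}U_i^\top\|\le\sqrt2\rho_i$, which follows from (8). Then (9) and (11) give
$$\|u^*-\hat u\|_H\le\|Ev\|+\Big(\sum_{i\in\mathcal I}W_it_i^2\Big)^{1/2}+\sqrt2\sum_{i\notin\mathcal I}W_i|t_i|\rho_i\le C\sqrt{\Lambda b}+C\Lambda^2b\le C\Lambda^{-9/2}.$$

Now $\hat z=z^*\oplus\zeta$ with
$$\zeta=\big((I+S)^{-1}E^{-1}(\hat u-u^*),\;(I+S)^{-1}-I\big),$$
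and (8) gives $\|\zeta\|^2\le C\Lambda^{-9}$. For the problem at $y+q$, Lemma 2.2(iii) at $z^*$ gives $\delta(\hat z)\le C\Lambda^{-8}$. By Lemma 2.3(ii), $\|G(\hat z)\|^2\le C\Lambda^{-7}$, which is at most $\varepsilon_1^2$ for large $C_0$. $\Box$

The procedure $\mathrm{Move}(y,\tilde y)$ carries a centered state from $y$ to $\tilde y$. It computes the prediction (7). If the prediction is near, it centers it. Otherwise it discards the prediction and calls itself on the first half of the segment and then on the second half. It does not need to know $\mathcal D$.

**Lemma 3.3** $\mathrm{Move}(y,\tilde y)$ takes $O\big(L^3+L^8\sqrt{\mathcal D(y,\tilde y)/\mu}\big)$ Newton steps.

**Proof** Let $X=\Lambda^{10}\mathcal D(y,\tilde y)/\mu$. The values of $\mathcal D$ on the $2^j$ dyadic subsegments of depth $j$ are nonnegative, and their sum telescopes to $2^{-j}\mathcal D(y,\tilde y)$. By Lemma 3.2, at most $\min\{2^j,2^{-j}X\}$ predictions fail at depth $j$. The recursion is therefore finite and makes $O(1+\sqrt X)$ calls. Apart from its recursive calls, each costs $O(L^3)$ Newton steps. $\Box$

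The outer method is Nesterov's [23]. Put $\theta=1/(\sqrt2s)$, $J=\lceil10/\theta\rceil$ and $a_0=c_0=y_0$. For $0\le j<J$ let
$$a_{j+1}=y_j-\theta^2g_j,\qquad c_{j+1}=(1-\theta)c_j+\theta y_j-\theta g_j,\qquad y_{j+1}=\frac{a_{j+1}+\theta c_{j+1}}{1+\theta}. \tag{12}$$

**Lemma 3.4** Suppose that $\Gamma(y_0)-\min\Gamma\le\Delta$ and $\|g_j-\nabla\Gamma(y_j)\|^2\le\Delta/400$ for all $j$. Then
$$\Gamma(y_J)-\min\Gamma\le\Delta/6,\qquad \sum_{j<J}\mathcal D(y_j,y_{j+1})\le C\Delta .$$

The proof is in the Appendix. Smoothness and the step lengths alone would give $CJ\Delta$ for the sum, which leads back to the product $s\sqrt k$.

**Algorithm 3.5** Choose any $x^0$. While $\nabla F(x^i)\ne0$, obtain $x^{i+1}$ as follows.

(i) **Newton Trial**: Compute $x^+=x^i-\nabla^2F(x^i)^{-1}\nabla F(x^i)$. If $\|\nabla F(x^+)\|\le\frac12\|\nabla F(x^i)\|$, set $x^{i+1}=x^+$.

(ii) **Fallback**: Otherwise put $\mu=\mu_0=\|\nabla F(x^i)\|^2$, find a centered state by Lemma 2.4(i), and repeat the following stage.

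- Run (12) from the current $y$, with $g_j=g(z;y_j)$, keeping $z$ centered by $\mathrm{Move}(y_j,y_{j+1})$. Skip this if $k=d$.
- If $\mu\le\mu_0/(16\kappa kL)$, return the current $(u,y)$ as $x^{i+1}$. Otherwise halve $\mu$ by Lemma 2.4(ii).

**Theorem 3.6** Let $\alpha\in(0,\infty]$ and $M=\bar\alpha\kappa^{3/2}$, with $1/M=0$ if $\alpha=\infty$. For every starting point, Algorithm 3.5 has the following properties.

(i) Each iteration takes $O(N\log^{10}\kappa)$ Newton steps and at least halves the gradient norm. Thus $\|x^i-\bar x\|\le\|\nabla F(x^i)\|\le2^{-i}\|\nabla F(x^0)\|$.

(ii) The first index $\bar i$ with $\|\nabla F(x^{\bar i})\|\le1/M$ satisfies $\bar i=O(m\log(m\kappa))$. For finite $\alpha$, also $\bar i\le\lceil\log_2(1+M\|\nabla F(x^0)\|)\rceil$.

(iii) For finite $\alpha$, every iteration $i\ge\bar i$ is a single unit Newton step, and $\|x^{i+1}-\bar x\|\le\frac M2\|x^i-\bar x\|^2$. For $\alpha=\infty$, $x^{\bar i}=\bar x$.

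**Proof** (i) Only the fallback needs attention. We claim that each stage begins with $F^\circ(y)-F(\bar x)\le2\mu kL$. This holds for the first stage, because $F(x^i)-F(\bar x)\le\mu_0/2$.

If it holds for a stage, then by (6) and Lemma 3.1, Lemma 3.4 applies with $\Delta=3\mu kL$. Using (6) again,
$$F^\circ(y_J)\le\Gamma(y_J)\le\min\Gamma+\mu kL/2\le F(\bar x)+\mu kL .$$
This is the claim for $\mu/2$.

At the last stage, Lemma 2.1 gives $F(u,y)\le\Gamma(y)+\mu\delta(z)\le F(\bar x)+2\mu kL$. Hence $\|\nabla F(u,y)\|^2\le4\kappa\mu kL\le\mu_0/4$, as required.

By Lemma 3.3, the Cauchy–Schwarz inequality and Lemma 3.4, one run of (12) costs
$$O\Big(JL^3+L^8\Big(\frac J\mu\sum_j\mathcal D(y_j,y_{j+1})\Big)^{1/2}\Big)=O\big(sL^3+\sqrt{ks}\,L^{17/2}\big)$$
Newton steps. There are $O(L)$ stages, since $k\le4\kappa$. Adding the costs from Lemma 2.4 proves (i).

For the other two parts, let $\ell(x)=\sqrt{2\nu}\,e-Bx$ and
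$$\epsilon(\ell,\tilde\ell)=\chi'(\tilde\ell)-\chi'(\ell)-\chi''(\ell)(\tilde\ell-\ell),$$
applied componentwise to vectors. The Newton trial $x^+$ from $x$ satisfies
$$\nabla F(x^+)=-B^\top\epsilon(\ell(x),\ell(x^+)),\qquad \nabla^2F(x)(x^+-\bar x)=-B^\top\epsilon(\ell(x),\ell(\bar x)). \tag{13}$$

(ii) The second bound follows from (i). For the first, we show that for scalars $\ell$ and $\tilde\ell$,
$$|\epsilon(\ell,\tilde\ell)|\le|\tilde\ell|\,1_{|\tilde\ell|\le2|\ell-\tilde\ell|}+C/\bar\alpha. \tag{14}$$
Let $\chi_\infty(\ell)=\frac14\ell_+^2$. For finite $\alpha$, the quantity $|\chi'-\chi_\infty'|+|\ell|\,|\chi''-\chi_\infty''|$ is $1/\bar\alpha$ times a fixed function of $\bar\alpha\ell$. That function is locally bounded and decays exponentially, so the quantity is at most $C/\bar\alpha$. Since $\chi_\infty'(\ell)=\ell\chi_\infty''(\ell)$, we obtain
$$\epsilon(\ell,\tilde\ell)=\big(\chi_\infty''(\tilde\ell)-\chi''(\ell)\big)\tilde\ell+O(1/\bar\alpha).$$
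The first term is at most $|\tilde\ell|$ in absolute value. If $|\tilde\ell|>2|\ell-\tilde\ell|$, then $\ell$ and $\tilde\ell$ have the same sign and $|\tilde\ell|\le2|\ell|$, so the first term is $O(1/\bar\alpha)$ too. This proves (14). For $\alpha=\infty$ the error terms vanish.

Let $\mathcal T$ consist of $1/M$ and the $m$ numbers $|\ell_j(\bar x)|/(2\sqrt\kappa)$. Suppose $\tau=\|\nabla F(x^i)\|>1/M$, and let $t$ be the largest element of $\mathcal T$ not exceeding $\tau$. We have $|\ell_j(x^i)-\ell_j(\bar x)|\le\sqrt\kappa\,\tau$ and $1/\bar\alpha\le\kappa^{3/2}t$. Hence (13) and (14) give
$$\|\nabla F(x^+)\|\le\kappa\|x^+-\bar x\|\le\kappa^{3/2}\sqrt m\,\big(2\sqrt\kappa\,t+C/\bar\alpha\big)\le C\kappa^3\sqrt m\;t .$$
Whether or not the trial is accepted, $\|\nabla F(x^{i+1})\|\le\|\nabla F(x^+)\|$. If $t=0$, the algorithm has reached $\bar x$. Otherwise, by (i), the gradient norm falls below $t$ within $O(\log(m\kappa))$ further iterations and stays there. As $\mathcal T$ has at most $m+1$ elements, (ii) follows.

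(iii) For finite $\alpha$, (2) gives $|\epsilon(\ell,\tilde\ell)|\le\frac{\bar\alpha}2|\ell-\tilde\ell|^2$. By (13) and $\nabla^2F\succeq I$,
$$\|\nabla F(x^+)\|\le\tfrac M2\|\nabla F(x)\|^2,\qquad \|x^+-\bar x\|\le\tfrac M2\|x-\bar x\|^2 .$$
So every trial from $\bar i$ on is accepted. For $\alpha=\infty$, $\nabla F(x^{\bar i})=0$ by the definition of $\bar i$. $\Box$

The proof of (i) uses only $0\le\phi''\le1$. Part (i) therefore holds for any such loss in (1), including the logistic and Huber losses. For $\alpha=\infty$, $\psi$ and $\omega$ are explicit in the normal density and distribution function. For finite $\alpha$ they are one-dimensional integrals.

## 4 Nonlinear Kernels

The kernel SSVM [16, (25)] has the form (1) with $d=m+1$ and
$$B=\sqrt{2\nu}\,D[K(A,A^\top)D,\,-e].$$
No assumption was made on $B$, so Theorem 3.6 holds for every kernel, whether or not it is symmetric or positive semidefinite.

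Suppose the kernel matrix is within $\eta$ in spectral norm of a matrix of rank $r$. Then $\sigma_{r+2}\le\sqrt{2\nu}\,\eta$, and taking $k=r+1$ in (3) gives
$$N\le(1+2\nu\eta^2)^{1/2}+\sqrt{r+1}\,(1+2\nu\eta^2)^{1/4}.$$

For example, take the Gaussian kernel $\exp(-c\|A_i-A_j\|^2)$ with $\|A_i\|\le1$, and let constants depend on $c$ and $n$. Truncating the series of $\exp(2cA_iA_j^\top)$ at degree $O(\log(2+m\sqrt\nu))$ makes each entry accurate to $1/(m\sqrt\nu)$. Then $\nu\eta^2\le1$ and $r=O(\log^n(2+m\sqrt\nu))$, so
$$N=O\big(\log^{n/2}(2+m\sqrt\nu)\big).$$

## 5 Comparisons

The comparisons here are between worst-case bounds. First,
$$N=O\Big(\min\big\{\sqrt\kappa,\ \sqrt{\operatorname{rank}B},\ (1+\|B\|_F^2)^{1/3}\big\}\Big).$$
The first two bounds come from $k=1$ and $k=\operatorname{rank}B$. For the third, take $k=\min\{d,\lceil(1+\|B\|_F^2)^{1/3}\rceil\}$ and use $\sigma_{k+1}^2\le\|B\|_F^2/k$. With a linear kernel and $\|A_i\|\le1$, this gives $N=O((1+\nu m)^{1/3})$ in every dimension and for every $\alpha$.

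The bound (3) can be polynomially smaller than all three. Suppose $B$ has $r$ singular values equal to $r$, another $r^2$ equal to $\sqrt r$, and no other nonzero ones. Table 1 evaluates several bounds on this spectrum. Some rows are benchmarks proved for other problem classes.

| Method or benchmark | Steps per digit | On the example |
|---|---|---|
| Damped Newton [4] | $\kappa^2$ | $r^4$ |
| Accelerated gradient [23] | $\sqrt\kappa$ | $r$ |
| Interior point [18, 24] | $\sqrt m$ | at least $r$ |
| Linear programming rate [17] | $\sqrt{\operatorname{rank}B}$ | $r$ |
| Nesting as in [19], granted a $\sqrt k$-step inner solver | $\min_k s_k\sqrt k$ | $r$ |
| Conjugate gradient rate for quadratics [2] | $\min_k(k+s_k)$ | $r$ |
| **Theorem 3.6** | $\min_k(s_k+\sqrt{ks_k})$ | $r^{3/4}$ |

Table 1: Step counts, with constants and logarithmic factors omitted.

On every spectrum, $N$ is at most a constant times each entry of the middle column. The table counts steps and not running time: a gradient step is cheaper than a Newton step.

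## 6 Conclusion and Future Work

With a suitable fallback in place of backtracking, Newton's method for the SSVM keeps its global and quadratic convergence and gains an explicit bound on its work. It needs $O(N\log^{10}\kappa)$ Newton steps per halving of the gradient norm. It reaches the quadratic phase, or the exact solution when $\alpha=\infty$, after a number of steps bounded independently of $\alpha$ and of the starting point.

These bounds concern Algorithm 3.5 and not the original Armijo iteration. The constants and the power of the logarithm have not been optimized, and no numerical tests are reported. It remains open whether $\sqrt{ks_k}$ can be reduced to $\sqrt k$, and whether the sampling and data structure techniques of [10, 20] can lower the cost of each step.

## Appendix

We prove Lemma 3.4 for any $1$-strongly convex $\Gamma$ with $s^2$-Lipschitz gradient. The first part is the usual potential argument [23], with gradient errors included; see [7] for a general treatment of such errors.

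Translate so that the minimizer is $0$ and $\min\Gamma=0$. Put
$$\nabla_j=\nabla\Gamma(y_j),\qquad \eta_j=g_j-\nabla_j,\qquad p_j=c_j-a_j,\qquad \mathcal V_j=\Gamma(a_j)+\tfrac12\|c_j\|^2 .$$
Then $\mathcal V_0\le2\Delta$ and $\|p_j\|^2\le4\mathcal V_j$.

*Decrease of the potential.* Let $\tilde c=(1-\theta)c_j+\theta y_j$. By (12), $\theta\tilde c=\theta y_j+(1-\theta)(y_j-a_j)$. Strong convexity gives
$$-\theta\nabla_j^\top\tilde c\le(1-\theta)\Gamma(a_j)-\Gamma(y_j)-\tfrac\theta2\|y_j\|^2 .$$
Convexity of the squared norm gives
$$\tfrac12\|c_{j+1}\|^2\le\tfrac{1-\theta}2\|c_j\|^2+\tfrac\theta2\|y_j\|^2-\theta g_j^\top\tilde c+\tfrac{\theta^2}2\|g_j\|^2 .$$
Smoothness, with $s^2\theta^2=\frac12$, gives
$$\Gamma(a_{j+1})\le\Gamma(y_j)-\tfrac34\theta^2\|g_j\|^2+\theta^2\eta_j^\top g_j .$$
Adding these three inequalities yields
$$\mathcal V_{j+1}\le(1-\theta)\mathcal V_j-\tfrac{\theta^2}4\|g_j\|^2-\theta\eta_j^\top c_{j+1}.$$
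Since $|\eta_j^\top c_{j+1}|\le\|\eta_j\|^2+\frac12\mathcal V_{j+1}$, we obtain
$$\mathcal V_{j+1}\le(1-\theta/2)\mathcal V_j-\tfrac{\theta^2}4\|g_j\|^2+2\theta\|\eta_j\|^2 .$$
Consequently,
$$\mathcal V_j\le2\Delta\exp(-\theta j/2)+\Delta/100,\qquad \theta^2\sum_{j<J}\|g_j\|^2\le C\Delta. \tag{15}$$
Smoothness and $\|y_j-a_j\|\le\theta\|p_j\|$ give
$$\Gamma(y_j)\le2\Gamma(a_j)+s^2\|y_j-a_j\|^2\le4\mathcal V_j .$$
Thus $\Gamma(y_J)\le(8\exp(-5)+0.04)\Delta<\Delta/6$. Also $\|\nabla_j\|^2\le2s^2\Gamma(y_j)\le C\Delta/\theta^2$.

*The sum of curvatures.* Let $q_j=y_{j+1}-y_j$. From (12),
$$q_j=-\theta^2g_j+\frac\theta{1+\theta}p_{j+1},\qquad p_{j+1}=(1-\theta)\Big(\frac{p_j}{1+\theta}-\theta g_j\Big).$$
With (15), these give
$$\|q_j\|\le C\theta\sqrt\Delta,\qquad \|q_j-q_{j-1}\|\le2\theta^2\big(\|g_j\|+\|g_{j-1}\|+\|p_j\|\big).$$
Summation by parts shows that
$$\sum_{j<J}\mathcal D(y_j,y_{j+1})=\nabla_J^\top q_{J-1}-\nabla_0^\top q_0-\sum_{j=1}^{J-1}\nabla_j^\top(q_j-q_{j-1}).$$
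The two boundary terms are at most $C\Delta$ in absolute value. The last sum is bounded in absolute value by
$$C\theta^2\sum_{j<J}\big(\|g_j\|^2+\|\eta_j\|^2+\|p_j\|^2\big)\le C\Delta,$$
by (15) and $\theta^2J\le C$. $\Box$

## References

[1] Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

[3] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

[4] S. Boyd and L. Vandenberghe. *Convex Optimization*, Section 9.5. Cambridge University Press, 2004.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[6] E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research*, 14, 2013.

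[7] O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

[8] N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

[9] I. Fomin and A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

[10] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying generalized linear models. arXiv:2311.18145, 2023.

[11] S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[12] I. Karmarkar, L. O'Carroll and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[13] S. S. Keerthi and D. DeCoste. A modified finite Newton method for fast solution of large scale linear SVMs. *Journal of Machine Learning Research*, 6, 2005.

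[14] M. E. Khan, W. Lin, V. Tangkaratt, Z. Liu and D. Nielsen. Variational adaptive-Newton method for explorative learning. arXiv:1711.05560, 2017.

[15] N. Kumar, T. Möllenhoff, M. E. Khan and A. Lucchi. Optimization guarantees for square-root natural-gradient variational inference. arXiv:2507.07853, 2025.

[16] Y.-J. Lee and O. L. Mangasarian. SSVM: A smooth support vector machine for classification. *Computational Optimization and Applications*, 20:5–22, 2001.

[17] Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[18] Y. T. Lee, Z. Song and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. arXiv:1905.04447, 2019.

[19] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[20] Y. P. Liu, R. Peng, C. Tang, A. Weng and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.

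[21] O. L. Mangasarian. A finite Newton method for classification. *Optimization Methods and Software*, 17, 2002.

[22] U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771, 2019.

[23] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[24] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[25] M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 21, 2009.

[26] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.
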